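# The Price of Efficiency for Sleeping Experts That Wake in Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online gambling, two of $n$ experts are awake in each round, exactly one of them is right, and the learner competes with the best ranking of the experts. The minimax regret over $T$ rounds is $\Theta(\sqrt{nT\log n})$. Abernethy (2010) asked whether this rate can be attained in polynomial time, and the best efficient algorithms miss it by a factor $\sqrt{\log n}$. We show that the answer is negative under the Kesten–Stigum conjecture for sparse stochastic block models with a fixed number of communities. Under the extension of that conjecture to polynomially many communities, the optimal polynomial-time regret is $\Theta(\sqrt{nT}\log n)$ for every polynomial horizon $T\ge n^{1+\Omega(1)}$. We prove the low-degree version of this extension. The same reduction shows that, for matrix prediction with any fixed pattern, the factorization norm of the pattern governs the regret of efficient learners.

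## 1 INTRODUCTION

In prediction with sleeping experts, only some of the experts can be consulted in a given round. A natural benchmark is the best *ranking*, which always follows its highest-ranked awake expert (Kleinberg et al., 2010). The smallest nontrivial case has two awake experts, one right and one wrong. It describes a gambler who bets on a sequence of matches among $n$ teams and wants to do as well as the best ordering of the teams.

Exponential weights over the $n!$ rankings has regret $O(\sqrt{nT\log n})$, which is optimal. Abernethy (2010) asked whether an efficient learner can match it. Hazan et al. (2012) came within a logarithmic factor, with regret $O(\sqrt{nT\log^3 n})$. Log-determinant regularization (Christiano, 2014; Moridomi et al., 2018) improves this to $O(\sqrt{nT}\log n)$. As far as we know, the only lower bound for efficient learners has been the one that holds for all learners.

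We show that the remaining gap is computational. Our hard instance hides the experts in $q$ ordered groups and biases each match in inverse proportion to the distance between the two groups. The bias matrix has a flat spectrum, so all of it can be placed below the Kesten–Stigum threshold, where efficient estimation is believed to be impossible. The hidden ranking nevertheless gains about $\sqrt{nT}$ at each of the $\log q$ distance scales.

We make four contributions.

- **(i)** Under the Kesten–Stigum conjecture with a fixed number of communities, no efficient learner has regret $O(\sqrt{nT\log n})$.
- **(ii)** Under its many-community version, efficient learners have regret $\Omega(\sqrt{nT}\log n)$ when $n^{1+\Omega(1)}\le T\le n^{O(1)}$. This is tight.
- **(iii)** Under the fixed-community conjecture, the efficient regret for any fixed matrix pattern $M$ with factorization norm $\gamma_2(M)\ge5$ is $\Theta(\gamma_2(M)\sqrt{nT})$.
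- **(iv)** We prove the low-degree analogues of both assumptions.

The lower bounds are conditional. Some assumption is needed, because exponential weights can be simulated efficiently if $\mathrm P=\mathrm{PSPACE}$.

## 2 RELATED WORK

**Sleeping Experts and Matrix Prediction.** Kleinberg et al. (2010) determined the minimax ranking regret. Kanade and Steinke (2014) showed that efficient no-regret learning with arbitrary awake sets would yield an algorithm for learning DNF formulas. Emamjomeh-Zadeh et al. (2021) therefore studied approximate regret. That hardness result does not cover pairs, for which efficient no-regret learners exist.

The closest lower bound is that of Awasthi et al. (2015). They use planted clique and planted dense subgraph to show that efficient online local learning must depend polynomially on the number of labels. Our gap is only $\sqrt{\log n}$, so we need a hardness threshold that is accurate up to a constant factor.

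**Stochastic Block Models.** Decelle et al. (2011) predicted that efficient community recovery is possible exactly above the Kesten–Stigum threshold. Abbe and Sandon (2018) proved the algorithmic direction for general models. Hopkins and Steurer (2017) gave low-degree evidence for the other direction. Sohn and Wein (2025) proved low-degree hardness of estimation for general models with a fixed number of communities. Chin et al. (2025) treated symmetric models with a growing number of communities.

**Techniques.** Bandeira et al. (2021) plant structure below this threshold to obtain hardness of certification. Our bias matrix is a discrete Hilbert transform. Its logarithmic correlation with the triangular sign matrix is classical (Kwapień and Pełczyński, 1970), and related constructions appear in work on maximum acyclic subgraph (Charikar et al., 2007). We refine the hidden order in phases, as in the lower bound of Kleinberg et al. (2010). We repeat queries and use the majority outcome, as in Ben-David et al. (2009).

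## 3 PRELIMINARIES

**Online Matrix Prediction.** In round $t$, the learner sees distinct items $u_t,v_t\in[n]$, predicts $\hat y_t\in\{\pm1\}$, and then sees $y_t\in\{\pm1\}$. Its *gain* is $\sum_t y_t\hat y_t$. The gain of a matrix $W\in[-1,1]^{n\times n}$ is $\sum_t y_tW(u_t,v_t)$. The regret against a class $\mathcal W$ is

$$
\mathrm{Reg}(n,T)=\max_{(u_t,v_t,y_t)_{t\le T}}\ \frac12\Big(\max_{W\in\mathcal W}\sum_t y_tW(u_t,v_t)-\mathbb E\sum_t y_t\hat y_t\Big).
$$

The sequence is fixed in advance, and the expectation is over the learner's coins. A learner is *efficient* if, given $n$ and $T$, it runs in time polynomial in $n$ and $T$. It need not predict according to a member of $\mathcal W$.

**Comparator Classes.** The *ranking class* consists of the matrices $W(u,v)=\operatorname{sign}(\pi(u)-\pi(v))$ for permutations $\pi$. For this class, regret is the excess number of mistakes over the best ranking.

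A *pattern* is a matrix $M\in[-1,1]^{k\times k}$. Its class consists of the matrices $W(u,v)=M(a_u,b_v)$ with $a,b\in[k]^n$.

**Norms.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the trace norm. The factorization norm $\gamma_2(M)$ is the least $\gamma$ such that $M(a,b)=\gamma\langle x_a,x'_b\rangle$ for some vectors of length at most one. We use the duality

$$
\gamma_2(M)=\max_{p,p'}\big\|\operatorname{diag}(p)^{1/2}\,M\,\operatorname{diag}(p')^{1/2}\big\|_*, \tag{1}
$$

where $p$ and $p'$ range over probability vectors (see Lee et al., 2008).

## 4 FROM BLOCK MODELS TO ONLINE COMPARISONS

### 4.1 Model Formulation

Call a nonzero $q\times q$ matrix $H$ *admissible* if it is symmetric, its entries lie in $[-\frac12,\frac12]$, and its rows sum to zero. For $0<d\le m/3$, the model $\mathrm{SBM}(m,d,H)$ gives $m$ vertices independent labels $\sigma_u$, uniform over the $q$ communities. Given the labels, each edge $uv$ appears in the graph $G$ independently, with probability

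$$
\frac dm\big(1+H(\sigma_u,\sigma_v)\big).
$$

Put $\lambda=\|H\|/q$. The Kesten–Stigum threshold is $d\lambda^2=1$.

### 4.2 Hardness Formulation

Define

$$
\mathrm{Adv}_C(m,d,H)=\max_f\ \mathbb E\big[f(G)\,H(\sigma_1,\sigma_2)\big],
$$

where $f$ ranges over Boolean circuits of size at most $m^C$ with output in $\{\pm1\}$.

**Assumption 1 (Kesten–Stigum Conjecture).** For every fixed $C$, $d$ and admissible $H$ with $d\lambda^2<1$, we have $\mathrm{Adv}_C(m,d,H)\to0$ as $m\to\infty$.

This is the pairwise estimation form of the conjecture, stated for circuits. The second assumption lets the number of communities grow, while staying a constant factor below the threshold.

**Assumption 2 (Many Communities).** There is $\delta\in(0,1]$ such that, for every $C$, we have $\mathrm{Adv}_C(m,d,H)/\lambda\to0$ as $m\to\infty$, uniformly over models with $q,d\le m^\delta$ and $d\lambda^2\le\frac14$.

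Our reductions use only models with $\|H\|=\frac12$ and $d=q^2$. For these, $\lambda=1/(2q)$ and $d\lambda^2=\frac14$.

### 4.3 Stream Formulation

**Definition 4.1 (Session).** Fix such a model, an odd integer $R$, and a set of $m\ge3q^2$ items. A *session* on this set is generated as follows.

1. Assign each item independently and uniformly to the left or the right side.
2. Draw $(\sigma,G)\sim\mathrm{SBM}(m,d,H)$ and an independent Erdős–Rényi graph $G'$ with edge probability $d/m$.
3. Go through the pairs $(u,v)$ with $u$ on the left and $v$ on the right, in lexicographic order. Let $z=G_{uv}-G'_{uv}$. If $z=0$, skip the pair. Otherwise draw a fresh uniform $\xi\in\{\pm1\}^R$ and present the pair $R$ times, with outcome string $z\operatorname{maj}(\xi)\,\xi$.

The outcome string is thus uniform among the strings with majority $z$. Given the labels, $\mathbb E z=\frac dmH(\sigma_u,\sigma_v)$.

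## 5 A TRANSFER BOUND FROM ESTIMATION TO PREDICTION

Sessions have random length, so we let a learner predict $+1$ in every round after round $T$. For $S:[q]^2\to[-1,1]$, write

$$
\mu=\mathbb E[H(\sigma_1,\sigma_2)S(\sigma_1,\sigma_2)],\qquad \nu=\mathbb E|H(\sigma_1,\sigma_2)|,\qquad w=\frac{d(m-1)}4 .
$$

**Theorem 5.1 (Transfer).** *Fix an efficient learner and $a\ge1$. There is $C$ such that the following holds for all large $n$, all $R\le T\le n^a$ and all $m\in[\sqrt n/2,n]$. In a session on $m$ items, played after any fixed sequence of rounds:*

1. *the rule that predicts $S(\sigma_u,\sigma_v)$ has expected gain at least $\frac12w\mu\sqrt R$, provided $\mu\ge0$;*
2. *the learner has expected gain at most $w\sqrt{R\,\nu\,\mathrm{Adv}_C(m,d,H)}$.*

Appendix A contains the proof. To apply the theorem to rankings, we need an admissible matrix that correlates well with an order. For odd $q$, identify the communities with $\mathbb Z_q$ and set

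$$
h(k)=\frac1q\sum_{j=1}^{(q-1)/2}\sin\frac{2\pi jk}{q},\qquad H_q(a,b)=h(a+b).
$$

**Lemma 5.2 (Hilbert Model).** *The matrix $H_q$ is admissible, $\|H_q\|=\frac12$, and $\nu\le(\ln q)/q$. For independent uniform $a,b\in\{0,\dots,q-1\}$,*

$$
\mathbb E\big[h(a-b)\operatorname{sign}(a-b)\big]\ge\frac{\ln(q/\pi)}{\pi q}.
$$

This correlation exceeds $\lambda$ by a factor of order $\log q$. The proof is in Appendix B.

## 6 REGRET BOUNDS FOR EFFICIENT LEARNERS

### 6.1 Rankings

**Theorem 6.1 (Ranking Lower Bound).** *Fix an efficient learner for the ranking class and $a\ge1$. There is $C$ such that the following holds for all large $n$. Let $q$ be odd, with $101\le q\le n^{1/5}$ and $nq^2\ln n\le T\le n^a$. If*

$$
\mathrm{Adv}_C(m,q^2,H_q)\le\frac1{100q}\qquad\text{for all }m\in[\sqrt n/2,\,n], \tag{2}
$$

*then*

$$
\mathrm{Reg}(n,T)\ge\frac1{1500}\sqrt{nT\ln n\,\ln q}.
$$

The proof, in Appendix C, plays about $\log n/\log q$ phases of sessions. Each phase refines the order hidden in the previous one.

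In the next two corollaries, $T=T(n)$ is polynomially bounded and $T/(n\ln n)\to\infty$.

**Corollary 6.2 (The Minimax Rate Is Not Efficiently Attainable).** *Under Assumption 1, every efficient learner for the ranking class satisfies*

$$
\frac{\mathrm{Reg}(n,T)}{\sqrt{nT\ln n}}\to\infty .
$$

*Proof.* For each fixed odd $q\ge101$, the conditions of Theorem 6.1 hold for all large $n$. The limit inferior is therefore at least $\sqrt{\ln q}/1500$, and $q$ is arbitrary. ∎

**Corollary 6.3 (Tight Rate).** *Under Assumption 2, there is $c>0$ such that every efficient learner for the ranking class satisfies, for all large $n$,*

$$
\mathrm{Reg}(n,T)\ge c\sqrt{nT\ln n\,\ln\rho},\qquad \rho=\min\Big\{n,\frac T{n\ln n}\Big\}.
$$

*In particular, $\mathrm{Reg}(n,T)=\Omega(\sqrt{nT}\log n)$ when $T\ge n^{1+\Omega(1)}$.*

*Proof.* Let $q$ be the largest odd integer not exceeding $\rho^{\delta/5}$. For large $n$, we have $101\le q\le n^{1/5}$ and $nq^2\ln n\le T$. Also $q^2\le m^\delta$ for all $m\ge\sqrt n/2$, so Assumption 2 gives (2). Finally, $\ln q\ge(\delta/6)\ln\rho$ for large $n$. ∎

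The gap also appears in approximate regret. Let $L^*$ be the number of mistakes of the best ranking. For $\epsilon\le1$, exponential weights makes at most $(1+\epsilon)L^*+O(\epsilon^{-1}n\log n)$ expected mistakes.

**Corollary 6.4 (Approximate Regret).** *Let $1/n\le\epsilon(n)\to0$. Suppose that an efficient learner makes at most $(1+\epsilon)L^*+\beta(n)$ expected mistakes at every horizon. Under Assumption 2, $\beta(n)=\Omega(\epsilon^{-1}n\log n\log(1/\epsilon))$.*

*Proof.* Put $Z=c^2n\ln n\ln(1/\epsilon)$ and $T=\lceil Z/(4\epsilon^2)\rceil$. Then $\rho\ge1/\epsilon$ for large $n$, so

$$
\frac Z{2\epsilon}\le\mathrm{Reg}(n,T)\le\epsilon T+\beta\le\frac Z{4\epsilon}+1+\beta.\qquad∎
$$

### 6.2 Arbitrary Patterns

**Theorem 6.5 (Pattern Lower Bound).** *Fix a pattern $M$, and let $T$ be polynomially bounded with $T/n\to\infty$. Under Assumption 1, every efficient learner for the class of $M$ satisfies*

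$$
\liminf_{n\to\infty}\frac{\mathrm{Reg}(n,T)}{\sqrt{nT}}\ge\frac{\gamma_2(M)-4}{448}.
$$

The proof is in Appendix C. For a $k\times k$ Hadamard pattern, $\gamma_2(M)=\sqrt k$. For large fixed $k$, efficient learners therefore have regret $\Omega(\sqrt{knT})$, whereas exponential weights has regret $O(\sqrt{nT\log k})$.

### 6.3 A Matching Upper Bound

The following guarantee comes from the known log-determinant method (Christiano, 2014; Moridomi et al., 2018). Appendix D gives a short proof for completeness.

**Proposition 6.6.** *If every $W\in\mathcal W$ has $\gamma_2(W)\le\gamma$, then an efficient learner has regret at most $3\gamma\sqrt{nT}$. One may take $\gamma=\gamma_2(M)$ for the class of a pattern $M$, and $\gamma=\lceil\log_2n\rceil$ for the ranking class.*

## 7 EVIDENCE FOR THE ASSUMPTIONS

The usual evidence for a planted hardness conjecture is a lower bound against low-degree polynomials. The next theorem gives one for every model that we use, including those with a polynomially growing number of communities.

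**Theorem 7.1 (Low-Degree Hardness).** *Let $H$ be admissible, $d\le m/3$ and $d\lambda^2\le\frac14$. Suppose that $\Lambda=8q^6(D+1)^{15}\le m/2$. Then every real polynomial $f$ of degree at most $D$ in the edge indicators satisfies*

$$
\big|\mathbb E[f(G)H(\sigma_1,\sigma_2)]\big|\le\lambda\sqrt{\frac{2\Lambda}m\,\mathbb E f(G)^2}.
$$

For $q,D\le m^{1/25}$ and $\mathbb Ef^2\le1$, the right-hand side is $o(\lambda)$. This is the low-degree analogue of Assumption 2 with $\delta=1/25$, and of the instances of Assumption 1 that we use. It is not a proof of either assumption for general circuits.

For fixed $q$, Sohn and Wein (2025) obtain the sharp threshold. Our proof, in Appendix E, uses the cumulant bound of Schramm and Wein (2022).

## 8 CONCLUSION

Under the Kesten–Stigum conjecture, efficient learners cannot attain the minimax ranking regret, even when only two experts are awake. Under its many-community version, their optimal regret is $\Theta(\sqrt{nT}\log n)$ at polynomial horizons $T\ge n^{1+\Omega(1)}$. For $n\log n\ll T\le n^{1+o(1)}$, our results separate the efficient rate from the minimax rate but do not determine it exactly.

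---

## Appendix A: Proof of the transfer bound (Theorem 5.1)

Write $H_{uv}=H(\sigma_u,\sigma_v)$. The expected number of left–right pairs is $m(m-1)/4$, and multiplying this by $d/m$ gives $w$. We may therefore condition on the sides and analyze one such pair $(u,v)$.

**The comparator.** Given $z$ and the labels, the outcomes of the pair have expected sum $z\,\mathbb E|\xi_1+\dots+\xi_R|$. The sum of the $\xi_r$ has second moment $R$ and fourth moment at most $3R^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{R/3}\ge\sqrt R/2$. The pair thus contributes at least $(d/m)\mu\sqrt R/2$, which proves part 1.

**The learner.** Let $\mathcal F$ consist of all the learner's coins and all the rounds played before the turn of $(u,v)$. Given $\mathcal F$, let $g(\xi)$ be the gain that the learner would obtain if the pair were now presented with outcome string $\xi$.

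For a fresh uniform $\xi$, the gain $g(\xi)$ is a sum of $R$ martingale differences with values $\pm1$. Hence $\mathbb E[g\mid\mathcal F]=0$ and $\mathbb E[g^2\mid\mathcal F]=R$. Define

$$
\phi=g(\xi)\operatorname{maj}(\xi)/\sqrt R .
$$

Each value of the majority has probability $\frac12$, so for $s\in\{\pm1\}$,

$$
\mathbb E[g(\xi)\mid\mathcal F,\ \operatorname{maj}(\xi)=s]=s\sqrt R\ \mathbb E[\phi\mid\mathcal F].
$$

Given the labels, $z$ is independent of $\mathcal F$ and has mean $(d/m)H_{uv}$. The learner's expected gain on the pair is therefore

$$
\frac dm\sqrt R\ \mathbb E[H_{uv}\,\phi]. \tag{3}
$$

Fix $b>0$, and let $\phi_b$ be $\phi$ clipped to $[-b,b]$. We have $|\phi-\phi_b|\le\phi^2/(4b)$ and $\mathbb E[\phi^2\mid\mathcal F,\sigma]=1$. It follows that

$$
\mathbb E[H_{uv}\phi]\le\mathbb E[H_{uv}\phi_b]+\frac\nu{4b}.
$$

Let $\tau$ be an independent uniform variable on $[-1,1]$. Put $f=1$ if $\phi>b\tau$ and $f=-1$ otherwise, so that $\mathbb E_\tau f=\phi_b/b$.

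Now fix $\tau$, the graph $G'$, the learner's coins and all the strings $\xi$. These are independent of $(\sigma,G)$. Then $f$ is a function of $G$, computed by simulating the learner and comparing an integer with a fixed threshold. This takes a circuit of size polynomial in $n$ and $T$. The size is at most $m^C$ for a constant $C$ that depends only on the learner and on $a$.

The model is invariant under relabeling the vertices, so $\mathbb E[H_{uv}f]\le\mathrm{Adv}_C$. Consequently,

$$
\mathbb E[H_{uv}\phi]\le\inf_{b>0}\Big(b\,\mathrm{Adv}_C+\frac\nu{4b}\Big)=\sqrt{\nu\,\mathrm{Adv}_C}.
$$

Substituting this into (3) and summing over the pairs proves part 2. ∎

## Appendix B: Proof of the properties of the Hilbert model (Lemma 5.2)

The matrix $H_q$ is symmetric, $|h|\le\frac12$, and $\sum_kh(k)=0$. The circulant matrix $(h(a-b))_{a,b}$ has eigenvalue $0$ at frequency zero and eigenvalue $\pm i/2$ at every other frequency. It differs from $H_q$ by a permutation of the columns, so $\|H_q\|=\frac12$.

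For $1\le k\le q-1$, summing a geometric series gives

$$
|h(k)|\le\frac1{q\sin(\pi k/q)}\le\frac1{2\min\{k,q-k\}}.
$$

Since $h(0)=0$, we obtain $\nu\le\frac1q\sum_{k=1}^{(q-1)/2}\frac1k\le\frac{\ln q}q$.

For $\omega=e^{2\pi ij/q}\ne1$, we have $\sum_{k=0}^{q-1}k\omega^k=q/(\omega-1)$. Taking imaginary parts yields

$$
\sum_{k=1}^{q-1}(q-k)\sin\frac{2\pi jk}q=\frac q2\cot\frac{\pi j}q .
$$

The cotangent is nonnegative and decreasing on $(0,\pi/2]$, so

$$
\begin{aligned}
\mathbb E[h(a-b)\operatorname{sign}(a-b)]
&=\frac2{q^2}\sum_{k=1}^{q-1}(q-k)h(k)
=\frac1{q^2}\sum_{j=1}^{(q-1)/2}\cot\frac{\pi j}q\\
&\ge\frac1{\pi q}\int_{\pi/q}^{\pi/2}\cot x\,dx
\ge\frac{\ln(q/\pi)}{\pi q}.\qquad∎
\end{aligned}
$$

## Appendix C: Proofs of the regret lower bounds

### C.1 Streams of random length

**Lemma C.1.** *Consider a concatenation of sessions whose sizes sum to at most $nP$, where $P\ge1$. The item set of a session may depend on previously drawn sides and labels. Suppose that $T\ge ndPR$. Let $W\in\mathcal W$ be random and independent of the learner's coins. Then*

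$$
2\,\mathrm{Reg}(n,T)\ge\mathbb E[\text{gain of }W-\text{gain of the learner}]-4Te^{-n/15}.
$$

*Proof.* Fix $W$ and a stream of length $T'$. If $T'\le T$, pad the stream with rounds whose outcomes are fair coins. This changes neither expected gain, so their difference is at most $2\,\mathrm{Reg}(n,T)$. If $T'>T$, each extra round adds at most $2$ to the difference. It remains to bound $2\,\mathbb E(T'-T)_+$.

Let $N$ be the number of pairs that are presented, and let $N_0=ndP$. Then $(T'-T)_+\le R(N-N_0)_+$.

Given all sides and labels, $N$ is a sum of independent Bernoulli variables. A session of size $m$ has at most $m^2/4$ left–right pairs, and each is presented with probability at most $5d/(2m)$. The conditional mean of $N$ is thus at most $5N_0/8$. Since $x_+\le2e^{x/4}$,

$$
\mathbb E(N-N_0)_+\le2\exp\Big(\frac58(e^{1/4}-1)N_0-\frac{N_0}4\Big)\le2e^{-n/15}.
$$

The claim follows because $R\le T$. ∎

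### C.2 Rankings (Theorem 6.1)

**Parameters.** Use $H=H_q$ and $d=q^2$, and set

$$
P=1+\Big\lfloor\frac{\ln n}{2\ln(2q)}\Big\rfloor .
$$

For large $n$, we have $\ln n/(3\ln q)\le P\le\ln n$ and $(2q)^{P-1}\le\sqrt n$. Let $R$ be the largest odd integer not exceeding $T/(ndP)$. This ratio is at least one, so $R\ge T/(3ndP)$.

**The hidden ranking.** For each item and each $j\le P$, draw an independent uniform side and label. The item's *position* in phase $j$ is its label if it is on the left, and the negative of its label if it is on the right. Positions are reduced modulo $q$ to $\{0,\dots,q-1\}$.

The item's $j$-th *digit* is the pair (position, side). Digits are ordered by position first and by side second. Let $\pi$ order the items lexicographically by their digit strings, with remaining ties broken by name.

**The stream.** In phase $j=1,\dots,P$, divide the items into blocks according to their first $j-1$ digits. On each block of size $m\ge\sqrt n/2$, play a session that uses the $j$-th sides and labels, with fresh graphs. This is allowed for large $n$, since $3q^2\le\sqrt n/2$.

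There are at most $\sqrt n$ blocks in a phase, so the skipped blocks contain at most $n/2$ items in total. Hence

$$
\sum_{\text{sessions}}w\ \ge\ P\cdot\frac d4\Big(\frac n2-\sqrt n\Big)\ \ge\ \frac{ndP}{16}. \tag{4}
$$

**The gap in one session.** Consider a left–right pair $(u,v)$ in a session of phase $j$, with positions $a$ and $b$. The two items agree in their first $j-1$ digits and differ in digit $j$. Their order under $\pi$ is therefore a fixed function $S$ of their current labels, and it equals $\operatorname{sign}(a-b)$ when $a\ne b$.

Moreover, $H(\sigma_u,\sigma_v)=h(a-b)$, which vanishes when $a=b$. Lemma 5.2 thus gives $\mu\ge\ln(q/\pi)/(\pi q)$.

Condition on the earlier digits and the earlier sessions. The current session is fresh, so Theorem 5.1 applies. By (2), the expected gain of $\pi$ exceeds that of the learner by at least

$$
\frac{w\sqrt R}q\Big(\frac{\ln(q/\pi)}{2\pi}-\frac{\sqrt{\ln q}}{10}\Big)\ \ge\ \frac{w\sqrt R\,\ln q}{15q},
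$$

where the inequality uses $q\ge101$.

**Summation.** By (4), the total expected gap is at least

$$
\frac{nqP\sqrt R\,\ln q}{240}\ \ge\ \frac{\ln q}{240}\sqrt{\frac{nTP}3}\ \ge\ \frac{\sqrt{nT\ln n\,\ln q}}{720}.
$$

Since $Te^{-n/15}\to0$, Lemma C.1 completes the proof. ∎

### C.3 Patterns (Theorem 6.5)

Let $\gamma=\gamma_2(M)$. Fair-coin outcomes show that regret is nonnegative, so we may assume $\gamma>4$.

**An admissible matrix.** Approximate the maximizers in (1) by rational vectors with a common denominator $r$. Repeating the rows and columns of $M$ with the corresponding multiplicities gives an $r\times r$ matrix $M'$ with $\|M'\|_*\ge r\gamma/2$.

Let $\Pi$ be the orthogonal projection onto the vectors with sum zero. The difference

$$
M'-\Pi M'\Pi=(I-\Pi)M'+\Pi M'(I-\Pi)
$$

is a sum of two matrices, each of rank at most one and Frobenius norm at most $r$. Hence $\|\Pi M'\Pi\|_*\ge r(\gamma-4)/2$.

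Let $U$ be obtained from $\Pi M'\Pi$ by replacing every nonzero singular value by one. Then $\|U\|=1$, the rows and columns of $U$ sum to zero, and $\langle U,M'\rangle=\|\Pi M'\Pi\|_*$. Set $q=2r$ and

$$
H=\frac12\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.
$$

This matrix is admissible, and $\|H\|=\frac12$.

**The comparator.** An item with label $i\le r$ receives the row type of row $i$ of $M'$ and column type $1$. An item with label $r+i$ receives row type $1$ and the column type of column $i$ of $M'$. This defines a member of the class of $M$.

The resulting function $S$ of the labels equals $M'$ on the upper right block and is constant on the lower left block. The entries of $U$ sum to zero, so

$$
\mu=\frac{\langle U,M'\rangle}{2q^2}\ge\frac{\gamma-4}{8q}.
$$

**The stream.** Play one session on all $n$ items, with $d=q^2$ and with $R$ the largest odd integer not exceeding $T/(nd)$. For large $n$, we have $w\ge nd/8$ and $R\ge T/(3nd)$, so $w\sqrt R\ge q\sqrt{nT}/14$.

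The model is fixed, so Assumption 1 gives $\mathrm{Adv}_C\to0$. Theorem 5.1 and Lemma C.1 now yield

$$
2\,\mathrm{Reg}(n,T)\ge\frac{\sqrt{nT}}{14}\Big(\frac{\gamma-4}{16}-o(1)\Big).\qquad∎
$$

## Appendix D: Proof of the upper bound (Proposition 6.6)

Let $\mathcal K$ be the set of positive semidefinite $2n\times2n$ matrices $X$ with $X_{ii}\le1$ for all $i$ and $\gamma|X_{u,n+v}|\le1$ for all $u,v$. Taking a Gram matrix shows that every $W\in\mathcal W$ has the form $W(u,v)=\gamma X_{u,n+v}$ for some $X\in\mathcal K$.

Put $g_t(X)=\gamma y_tX_{u_t,n+v_t}$. The learner computes

$$
X_t=\arg\max_{X\in\mathcal K}\ \eta\sum_{s<t}g_s(X)+\ln\det(I+X)
$$

and predicts a random sign with mean $\gamma(X_t)_{u_t,n+v_t}$.

By Hadamard's inequality, the regularizer takes values in $[0,2n\ln2]$. Write $\Delta_t=X_{t+1}-X_t$. The be-the-leader inequality gives

$$
2\,\mathrm{Reg}\le\frac{2n\ln2}\eta+\sum_tg_t(\Delta_t).
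$$

Fix $t$, and let $A=I+X_t$, $B=I+X_{t+1}$ and $\zeta=\|A^{-1/2}\Delta_tB^{-1/2}\|_F$. The first-order optimality conditions at $X_t$ and $X_{t+1}$ imply

$$
\eta\,g_t(\Delta_t)\ge\langle A^{-1}-B^{-1},\Delta_t\rangle=\zeta^2 .
$$

Also $|(\Delta_t)_{ij}|\le\zeta\sqrt{A_{ii}B_{jj}}\le2\zeta$, so $g_t(\Delta_t)\le2\gamma\zeta$. Together, these give $g_t(\Delta_t)\le4\gamma^2\eta$.

With $\eta=\sqrt{n/T}/(2\gamma)$, the regret is at most $2.4\gamma\sqrt{nT}$. The programs are strongly concave and can be solved to any inverse-polynomial accuracy in polynomial time. The constant $3$ absorbs the resulting error.

Repeating rows and columns does not increase $\gamma_2$, which covers patterns. For rankings, write the ranks with $L=\lceil\log_2n\rceil$ bits. Index orthonormal vectors $e_\omega$ by bit strings, and for $s\le L$ define two unit vectors:

- $x^s_u=\pm e_\omega$, where $\omega$ is the first $s$ bits of the rank of $u$, and the sign is positive exactly when bit $s$ is one;
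- $x'^s_v=e_{\omega'}$, where $\omega'$ is the first $s$ bits of the rank of $v$ with the last of them flipped.

Then $\operatorname{sign}(\pi(u)-\pi(v))=\sum_{s\le L}\langle x^s_u,x'^s_v\rangle$, so this matrix has $\gamma_2\le L$. ∎

## Appendix E: Proof of low-degree hardness (Theorem 7.1)

Put $p=d/m$ and $x=H(\sigma_1,\sigma_2)$. For an edge $e=uv$, let $H_e=H(\sigma_u,\sigma_v)$ and $X_e=p(1+H_e)$. Note that $X_e(1-X_e)\ge p/4$.

### E.1 Reduction to cumulants

We recall the argument of Schramm and Wein (2022). We may take $f$ to be multilinear. For a set $\alpha$ of edges, let $\kappa_\alpha$ be the joint cumulant of $x$ and $(X_e)_{e\in\alpha}$, and let $\partial_\alpha f$ be the corresponding mixed derivative.

The identity $\mathbb E[xX^\beta]=\sum_{\alpha\subseteq\beta}\kappa_\alpha\,\mathbb EX^{\beta\setminus\alpha}$ gives

$$
\mathbb E[xf(G)]=\sum_{|\alpha|\le D}\kappa_\alpha\,\mathbb E\,\partial_\alpha f(X).
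$$

Parseval's identity conditional on the labels, followed by Jensen's inequality, gives

$$
\mathbb Ef(G)^2\ge\sum_\alpha(p/4)^{|\alpha|}\big(\mathbb E\,\partial_\alpha f(X)\big)^2 .
$$

Let $\Gamma$ be the multigraph formed by $\alpha$ and one extra copy of the edge $\{1,2\}$. Let $\kappa(\Gamma)$ be the joint cumulant of $(H_e)_{e\in\Gamma}$. Cumulants of order at least two are invariant under shifts, so $\kappa_\alpha=p^{|\alpha|}\kappa(\Gamma)$. By Cauchy–Schwarz,

$$
\big(\mathbb E[xf]\big)^2\le\mathbb Ef^2\sum_{|\alpha|\le D}(4p)^{|\alpha|}\kappa(\Gamma)^2 . \tag{5}
$$

### E.2 Bounding one cumulant

We use the formula

$$
\kappa(\Gamma)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{F\in\mathcal P}\mathbb E\prod_{e\in F}H_e ,
$$

where $\mathcal P$ ranges over the partitions of the edges of $\Gamma$.

The rows of $H$ sum to zero, so a part $F$ with a vertex of degree one has expectation zero. In particular, $\kappa(\Gamma)=0$ if $\Gamma$ has a vertex of degree one. By independence, $\kappa(\Gamma)$ also vanishes if $\Gamma$ is disconnected.

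Consider any remaining $\Gamma$. It has $\ell\le\bar D:=D+1$ edges and $\ell-k$ vertices, for some $k\ge0$. Call a vertex a *branch vertex* if it is vertex $1$ or $2$, or if its degree is at least three.

Since $\sum_v(\deg v-2)=2k$, there are at most $2k+2$ branch vertices. They divide $\Gamma$ into $s$ paths, possibly closed, whose interior vertices have degree two. Here $s$ equals $k$ plus the number of branch vertices, so $s\le3k+2$. In every partition with a nonzero contribution, each part is a union of whole paths.

Given the labels of the branch vertices, the products along different paths are independent. A path of length $t$ with endpoint labels $a$ and $b$ has conditional expectation $(H^t)_{ab}/q^{t-1}$. Its absolute value is at most $q\lambda^t$.

The sum of $(|\mathcal P|-1)!$ over the partitions of $s$ objects is at most $s^s$, and $s\le\bar D$. Hence

$$
|\kappa(\Gamma)|\le s^sq^s\lambda^\ell\le(q\bar D)^{3k+2}\lambda^\ell .
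$$

### E.3 Summing the cumulants

The shape of $\Gamma$ is determined by a list of at most $3k+2$ paths. Each path is given by its length and the indices of its two endpoints, all of which are at most $\bar D$. There are thus at most $(2\bar D^3)^{3k+2}$ shapes. The vertices other than $1$ and $2$ can be named in at most $m^{\ell-k-2}$ ways.

The terms of the sum in (5) with given $\ell$ and $k$ therefore total at most

$$
(2q^2\bar D^5)^{3k+2}\,m^{\ell-k-2}\Big(\frac{4d}m\Big)^{\ell-1}\lambda^{2\ell}
=\frac{\lambda^2(2q^2\bar D^5)^{3k+2}}{m^{k+1}}\,(4d\lambda^2)^{\ell-1}.
$$

We have $4d\lambda^2\le1$, there are at most $\bar D$ values of $\ell$, and $\Lambda=(2q^2\bar D^5)^3\le m/2$. The sum in (5) is thus at most

$$
\lambda^2\sum_{k\ge0}\Big(\frac\Lambda m\Big)^{k+1}\le\frac{2\lambda^2\Lambda}m.\qquad∎
$$
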